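\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\ }
\newcommand{\eop}{\hfill$\Box$\par}
\begin{document}

\begin{center}
\textbf{\Large Asymptotically D-Optimal Design for the Rasch Counts Model\\[2mm]
with Binary Predictors of Arbitrary Strength}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study locally $D$-optimal approximate designs for the Rasch Poisson and
Poisson-Gamma counts models with $K$ binary predictors. For main effects, an
explicit optimal design is known when the effects are strong. We solve the
problem asymptotically in $K$ for weak and strong effects alike. If the
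distribution of the effect sizes converges and does not accumulate at zero, the
optimal value is given by a fractional bin packing problem. For a class of
distributions which we characterize, and which contains the exponential and
half-normal laws, the value has a closed form. All asymptotically optimal designs
then obey one rule in the limit: strong features are presented alone, and weak
features are packed into items of one fixed easiness. In the Poisson model this
is $1/e$ times the easiness of the basic item. In the same model an explicit
block design has limiting efficiency at least $94\%$ whenever $K$ times the
smallest effect size tends to infinity. For all main-effects parameters, a design
of efficiency $1-O(\log K/\sqrt K)$ can be computed in polynomial time. With
synergetic interactions and $p$ parameters, in contrast, the corner design
guarantees efficiency $1/p$, and no polynomial-time algorithm guarantees
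$p^{-1+\eps}$ unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\noindent\textbf{Key Words:} optimal design, Rasch Poisson counts model,
Poisson-Gamma model, bin packing, balanced incomplete block design

\section{Introduction}

Many tests of mental ability record a count, such as the number of tasks completed
within a time limit. In the model of Rasch (1960) this count is Poisson, and its
mean is the ability of the person times the easiness of the item. When items are
generated by rules, an item is described by the features it contains, and each
feature multiplies the easiness by a factor of its own. To calibrate the test one
has to estimate these factors. The design problem is to decide which of the $2^K$
combinations of $K$ features to present, and how often.

Gra{\ss}hoff, Holling and Schwabe (2018) determined when it is locally
$D$-optimal to present only the basic item and the items with a single feature.
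For equal effects in the Poisson model this design $\xi_0$ is optimal exactly when
each feature reduces the easiness to $\sqrt2-1\approx0.414$ of its value or less.
They point out that such strong effects may be unrealistic for mental speed tests.
They leave weaker effects to numerical computation and name interactions as a
topic for further work. The present paper treats these two questions.

An example shows what changes for weak effects. Consider the Poisson model with
$13$ features, each of which multiplies the easiness by a factor between $0.71$
and $0.84$. Identify the features with the points of the projective plane of order
three, and present the basic item and the $13$ lines with equal frequency. Our
results show that these $14$ items have efficiency above $81\%$ on the whole
parameter box. If all factors equal $e^{-1/4}\approx0.78$, the efficiency of
$\xi_0$ is below $65\%$, and that of the full factorial design is below $68\%$.

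Two features were treated by Gra{\ss}hoff, Holling and Schwabe (2013, 2016).
Kahle, Oelbermann and Schwabe (2016) described the region of optimality of the
corner design, which is the analogue of $\xi_0$ for models with interactions. For
continuous predictors, explicit saturated optimal designs are due to Russell,
Woods, Lewis and Eccleston (2009), Schmidt and Schwabe (2017), and Freise,
Gra{\ss}hoff, R\"ottger and Schwabe (2021). For binary predictors and general
parameters there are algorithms which work with the list of all $2^K$ items (Yang
\& Mandal, 2015). Pillai et al.\ (2024) avoid this list in linear models by column
generation. Their polynomial-time guarantee for first-order models rests on a
$2/\pi$-approximation of the pricing step. We know of no earlier description of
optimal designs for many binary predictors with general weak effects.

Our starting point is a trade-off. An item informs about every feature it
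contains, but its information decays with the sum of their effects. For large $K$
we show that nothing else matters: the correlations which arise when features
share items can be removed at negligible cost. The design problem becomes a
packing problem in which items are bins and effects are sizes. This gives the
limit of the optimal criterion value under a mild condition on the effect sizes
(Theorem~1) and a characterization of when it has a closed form (Theorem~2). It
also leads to an explicit design (Theorem~3) and to an algorithm for all parameter
values (Theorem~4). For interactions the corresponding packing problem contains
graph colouring, and Theorem~5 identifies the best exponent of efficiency that can
be guaranteed in polynomial time.

Sections~2 and~3 introduce the model and the criterion. Section~4 treats main
effects and Section~5 interactions. A discussion follows, and all proofs are given
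in the appendix.

\section{The Rasch counts model}

An item is a vector $\x\in\{0,1\}^K$, where $x_k=1$ means that feature $k$ is
present. We also regard $\x$ as a set of features and write $|\x|$ for its size.
Given the ability $\Theta$, the response is Poisson with mean
$\Theta\exp(\f(\x)^\top\boldsymbol\beta)$. Until Section~5 we take
$\f(\x)=(1,x_1,\dots,x_K)^\top$, so that there are $p=K+1$ parameters
$\beta_0,\dots,\beta_K$. In the Poisson model the ability is a known constant. In
the Poisson-Gamma model it has a Gamma distribution with shape $a$ and scale $b$.
As in Gra{\ss}hoff et al.\ (2018), every person answers one item.

We assume $\beta_k\le0$ for $k\ge1$. For main effects this is no restriction,
because $x_k$ may be recoded as $1-x_k$. We call $\gamma_k=-\beta_k$ the
\emph{effect size} of feature $k$ and
\[
T(\x)=\sum_{k=1}^K\gamma_kx_k
\]
the \emph{load} of the item. Relative to the basic item $\x_0=\mathbf 0$, the item
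has easiness $e^{-T(\x)}$. The item containing only feature $k$ is denoted by
$\x_k$.

\section{Information and design}

One observation at $\x$ has Fisher information proportional to
$\f(\x)\f(\x)^\top/(be^{\beta_0}+e^{T(\x)})$ (see Gra{\ss}hoff et al., 2018). We
absorb $e^{\beta_0}$ into $b$ and put
\[
q(t)=b+e^t .
\]
The Poisson model corresponds to $b=0$. An approximate design $\xi$ assigns
weights $w(\x)\ge0$ with sum one to the items. Its information matrix and its
criterion value are
\[
\M(\xi)=\sum_{\x}\frac{w(\x)}{q(T(\x))}\,\f(\x)\f(\x)^\top,
\qquad D(\xi)=\det\M(\xi)^{1/p}.
\]
Rows and columns are indexed by $0,\dots,K$. A design is locally $D$-optimal if it
attains $D^*=\max_\xi D(\xi)$, and the efficiency of $\xi$ is $D(\xi)/D^*$.

The design $\xi_0$ gives weight $1/p$ to each of $\x_0,\dots,\x_K$. By Theorem~1
of Gra{\ss}hoff et al.\ (2018), it is optimal if and only if
$(e^{\gamma_j}-1)(e^{\gamma_k}-1)\ge2(1+b)$ for all $j\ne k$.

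Three constants will occur. The \emph{target load} $\tau\ge1$ minimizes $q(t)/t$.
It solves $(\tau-1)e^\tau=b$, and the minimum equals $e^\tau$. Further let
\[
t_0=\log\bigl(1+\sqrt{1+b}\,\bigr),\qquad \kappa=\frac{e^\tau t_0}{q(t_0)} .
\]
Here $t_0$ solves $q(2t_0)=2q(t_0)$. It is the effect size at which presenting two
features together is exactly as costly as presenting them separately.
\begin{center}
\begin{tabular}{c|ccc}
$b$&$\tau$&$t_0$&$\kappa$\\\hline
$0$&$1$&$\log2$&$0.942$\\
$1$&$1.278$&$0.881$&$0.927$\\
$2$&$1.463$&$1.005$&$0.917$
\end{tabular}
\end{center}
Finally, the \emph{cost} of a feature with effect size $s$ is
\[
c(s)=\begin{cases}e^\tau s,&0\le s\le\tau,\\ q(s),&s\ge\tau.\end{cases}
\]

\section{Optimal design for main effects of arbitrary strength}

We begin with a bound which holds for every $K$.

\head{Lemma 1.}\textit{If all $\gamma_k>0$, then every design satisfies}
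\[
D(\xi)\le U:=\frac1p\Bigl(q(0)\prod_{k=1}^Kc(\gamma_k)\Bigr)^{-1/p}.
\]

The bound is attained by $\xi_0$ when all $\gamma_k\ge\tau$. To see how close one
can come in general, we fix $b$ and let $K\to\infty$. The effect sizes are
positive and may depend on $K$. Let $\rho_K$ be their empirical distribution. We
assume:

\begin{itemize}
\item[(A)] $\rho_K$ converges weakly to a probability distribution $\rho$ on
$(0,\infty)$, and
\[
\lim_{\eta\to0}\ \limsup_{K\to\infty}\ \frac1K
\sum_{k:\,\gamma_k<\eta}\log(1/\gamma_k)=0 .
\]
\end{itemize}
The second condition is automatic if the effect sizes are bounded away from zero.
Condition (A) holds almost surely if they are drawn independently from a
distribution $\rho$ with $\int_{(0,1)}\log(1/s)\,d\rho(s)<\infty$.

In the limit an item is described by the effect sizes it contains. A
\emph{profile} is a sequence $\s=(s_1,s_2,\dots)$ with $s_1\ge s_2\ge\dots\ge0$
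and finite load $|\s|=\sum_is_i$. Its positive entries are its \emph{parts}. For a
probability distribution $P$ of profiles define a measure on $(0,\infty)$ by
\[
\mu_P(A)=\E_P\sum_{i:\,s_i\in A}\frac{c(s_i)}{q(|\s|)} .
\]
It records how much information, in units of cost, goes to the features with
effect size in $A$. Its total mass is at most one, by (\ref{super}) below. We
write $\KL(\rho\,|\,\mu)=\int\log(d\rho/d\mu)\,d\rho$, with value $\infty$ if
$\rho$ is not absolutely continuous with respect to $\mu$.

\head{Theorem 1.}\textit{Under {\rm(A)},
\[
\lim_{K\to\infty}\frac{D^*}{U}=e^{-\Delta(\rho)},\qquad
\Delta(\rho)=\min_P\KL(\rho\,|\,\mu_P),
\]
and the minimum is attained. The limit lies in $[\kappa,1]$, and it equals
$\kappa$ if $\rho$ is the point mass at $t_0$. The efficiency of $\xi_0$ tends to
one if and only if $\rho((0,t_0))=0$.}
\bigskip

The proof is constructive. Draw a profile from a minimizing $P$, and replace each
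part by a randomly chosen feature of nearly that effect size. After truncation,
and with a small admixture of $\xi_0$, this item generator comes arbitrarily close
to limiting efficiency one.

The minimization is a fractional bin packing problem, similar to the configuration
program of Gilmore and Gomory (1961). The hard capacity of a bin is replaced by
the price $q(|\s|)$. The problem is solved explicitly when the bins can be filled
without waste. Call a profile \emph{full} if its load equals $\tau$ or if it
consists of a single part larger than $\tau$. A \emph{size-biased part} of $\s$
takes the value $s_i$ with probability $s_i/|\s|$. Call $\rho$ \emph{packable} if
it is the distribution of a size-biased part of a random full profile.

\head{Theorem 2.}\textit{Assume {\rm(A)}.
\begin{itemize}
\item[{\rm(a)}] $D^*/U\to1$ if and only if $\rho$ is packable.
\item[{\rm(b)}] Let $\rho$ be packable and $\eps>0$. For every sequence of designs
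with efficiency tending to one, the total weight of the items with
\[
\bigl|T(\x)-\max\{\tau,\ \textstyle\max_k\gamma_kx_k\}\bigr|>\eps
\]
tends to zero. So does the proportion of features with
$|Kc(\gamma_k)M_{kk}-1|>\eps$.
\item[{\rm(c)}] $\rho$ is packable if its restriction to $(0,\tau)$ has a density
$v$ for which $v(s)/s$ is non-increasing.
\end{itemize}}

Thus, in the limit, a feature stronger than $\tau$ is presented alone. The other
features are combined into items of load $\tau$. In the designs constructed in the
proof, such a feature occurs with frequency about $\tau/(K\gamma_k)$. For the
Poisson model the combined items have relative easiness $1/e$, whichever packable
distribution the effects follow.

Part (c) covers uniform distributions on intervals $(0,a)$, exponential and
half-normal distributions, and Gamma distributions with shape at most two. For
example, let $b=0$ and draw the effect sizes uniformly from $(0,a)$ with $a\le1$.
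Then almost surely $KD^*\to1/a$, and the efficiency of $\xi_0$ tends to
$ae^{-a/2}$. This is $61\%$ for $a=1$ and $18\%$ for $a=0.2$. For $a=1$ an optimal
profile is obtained by breaking the unit interval repeatedly at uniform points.

Packability is a known notion in two other settings. On $(0,\tau]$ it says, after
rescaling, that $\rho$ is a structural distribution in the sense of Pitman and Yor
(1996). It also corresponds to perfect packability of the size measure
$s^{-1}d\rho(s)$, which was studied by Rhee (1988). Part (c) is a version of the
fact that decreasing densities pack perfectly (see Coffman \& Lueker, 1991). What
is new here is that this property governs $D$-optimality.

We return to finite $K$ and give an explicit design which needs the effect sizes
only up to a factor of two. Form the groups
\[
G_1=\{k:\gamma_k\ge t_0\},\qquad
G_j=\{k:t_0\le j\gamma_k<2t_0\}\quad(j=2,4,8,\dots).
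\]
For a non-empty group let $n_j=|G_j|$ and $m_j=\min\{j,\lceil n_j/2\rceil\}$.
Choose a family of $m_j$-subsets of $G_j$ in which all features occur equally
often and all pairs occur equally often. The family of all $m_j$-subsets will do,
and so will any balanced incomplete block design with this block size. The
\emph{block design} $\xi_B$ spreads the weight $n_j/p$ evenly over this family,
for each $j$, and gives weight $1/p$ to the basic item.

\head{Theorem 3.}\textit{For all $K$, all $b\ge0$ and all positive effect sizes,
the efficiency of $\xi_B$ is at least}
\[
\frac{D(\xi_B)}{U}\ \ge\ \kappa\,
\exp\Bigl(-\frac{8t_0}{p\,\min_k\gamma_k}\Bigr).
\]

In the Poisson model the rule behind $\xi_B$ is to combine similar features until
the easiness lies between one quarter and one half. The proof gives the sharper
bound (\ref{group}) for each group. In the example of the introduction it yields
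the efficiency bound $(4\,(3/4)^{12}\kappa^{13})^{1/14}>0.81$.

The results so far restrict the effects close to zero. The next theorem has no
such restriction.

\head{Theorem 4.}\textit{There are an absolute constant $C$ and an algorithm with
the following property. Given rational numbers $b\ge0$ and
$e^{\gamma_1},\dots,e^{\gamma_K}\ge1$, it computes in polynomial time a list of
items and weights which forms a design of efficiency at least
$1-C\log K/\sqrt K$.}

\section{Optimal design in the presence of interactions}

Following Kahle et al.\ (2016), fix $d\ge2$ and let $\f(\x)$ consist of all
products $\prod_{k\in A}x_k$ with $|A|\le d$. Then $p=\sum_{j\le d}\binom Kj$. The
load is $T(\x)=\sum\gamma_A$, where the sum runs over the non-empty sets
$A\subseteq\x$ with $|A|\le d$. We assume $\gamma_A\ge0$, that is, the
interactions are synergetic. The information matrix and the efficiency are defined
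as before. The \emph{corner design} gives weight $1/p$ to each item with at most
$d$ features.

\head{Theorem 5.}\textit{Fix $d\ge2$, $\eps\in(0,1)$ and rational numbers $b\ge0$
and $z>1$.
\begin{itemize}
\item[{\rm(a)}] The corner design has efficiency at least $1/p$ for all
$\gamma_A\ge0$.
\item[{\rm(b)}] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
lists, for all large $K$ and all such parameters, a design of efficiency at least
$p^{-1+\eps}$. This holds even if $\gamma_A\in\{0,\log z\}$ for $|A|=2$ and
$\gamma_A=0$ otherwise.
\end{itemize}}

Since $z$ may be close to one, arbitrarily weak two-factor interactions suffice.
Pillai et al.\ (2024) proved hardness of the pricing step for second-order linear
models. Theorem~5 concerns the design problem itself.

\section{Discussion}

For main effects, the single-feature design is the extreme case of a packing rule.
It is optimal for strong effects because one feature already fills an item. As the
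effects become weaker, efficient items contain more features, while their
difficulty stays about the same. The closed form $U$ describes the limiting optimum
exactly for packable distributions. For all distributions covered by (A) it is
correct up to the factor $\kappa$.

Our results do not give the exact optimal weights for a fixed $K$. For small $K$
these can be computed numerically, and the bounds in Theorems~3 and~4 are then
conservative. We have not tried to optimize the rate in Theorem~4. All designs are
approximate and local, although $\xi_B$ needs only a rough classification of the
features.

Theorem~5 shows that no efficient general method of comparable quality exists for
interactions, unless $\mathrm{P}=\mathrm{NP}$. It is a worst-case statement, and
its hard instances have vanishing main effects. Structured patterns of interaction
may well be tractable. Another open question is how the packing rule changes when
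each person answers several items.

\section*{Appendix: Proofs}

We use the following elementary facts. The function $\log q$ is convex, with
derivative in $(0,1]$. The ratio $q(t)/t$ decreases strictly up to $\tau$ and then
increases strictly. It takes the value $e^\tau/\kappa$ at $t_0$ and at $2t_0$, so
$t_0<\tau<2t_0$. Hence $c/q$ increases strictly on $[0,\tau]$, equals $\kappa$ at
$t_0$, and equals one on $[\tau,\infty)$. The ratio $c(s)/s$ is constant on
$(0,\tau]$ and strictly increasing afterwards. Therefore, for every profile and
every finite $T\ge|\s|$,
\begin{equation}\label{super}
\sum_ic(s_i)\le c(|\s|)\le q(T),
\end{equation}
with equality throughout if and only if $T=|\s|$ and $\s$ is full. The symbol
$\succeq$ denotes the Loewner order.

\head{Proof of Lemma 1}

For $u=t-\tau$ we have $q(t)-e^\tau t=e^\tau(e^u-1-u)$. The ratio
$(e^u-1-u)/u^2=\int_0^1(1-y)e^{uy}\,dy$ increases with $u$. Comparison with $t=0$
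gives
\[
e^\tau t+q(0)(1-t/\tau)^2\le q(t)\qquad(t\ge0).
\]
Put $s_k=\min\{\gamma_k,\tau\}$. We claim that every item satisfies
\begin{equation}\label{cert}
\sum_kc(\gamma_k)x_k+q(0)\Bigl(1-\sum_ks_kx_k/\tau\Bigr)^2\le q(T(\x)).
\end{equation}
With each $\gamma_k$ replaced by $s_k$, this is the previous inequality. Now raise
the truncated effects of the features in $\x$, one at a time, from $\tau$ to
$\gamma_k$. The left side grows by $q(\gamma_k)-q(\tau)$. The right side grows by
at least as much, because $q$ is convex and the current load is at least $\tau$.
This proves (\ref{cert}).

Since $x_k^2=x_k$, the left side of (\ref{cert}) is $\f(\x)^\top\mathbf A\f(\x)$,
where $\mathbf A$ is the matrix of the quadratic form
$\sum_kc(\gamma_k)y_k^2+q(0)(y_0-\sum_ks_ky_k/\tau)^2$. This matrix is positive
definite with determinant $q(0)\prod_kc(\gamma_k)$. By (\ref{cert}),
$\operatorname{tr}(\mathbf A\M(\xi))\le1$. The inequality between arithmetic and
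geometric means gives $\det(\mathbf A\M(\xi))\le p^{-p}$.\eop

\bigskip
The next lemma shows that randomizing within groups of features removes the
correlations. A \emph{contrast} of a group is a vector which is supported on the
coordinates of the group and has sum zero.

\head{Lemma 2.}\textit{Let $G_1,\dots,G_L$ be disjoint groups of $g_i\ge2$
features, and let $n_i(\x)=|\x\cap G_i|$. Let $\nu\ge0$ be a function on the items
which is invariant under permutations within each group. Put
\[
\mathbf B=\sum_\x\nu(\x)\f(\x)\f(\x)^\top,\qquad
\lambda_i=\sum_\x\nu(\x)\frac{n_i(\x)(g_i-n_i(\x))}{g_i(g_i-1)} .
\]
Then $\mathbf B$ acts on the contrasts of $G_i$ as multiplication by $\lambda_i$.
Suppose further that $\M\succeq\mathbf B+\sum_{k=0}^Km_k\f(\x_k)\f(\x_k)^\top$,
where $m_k>0$ and $m_k=m_{(i)}$ for all $k\in G_i$. Then}
\[
\det\M\ge\prod_{k=0}^Km_k\ \prod_{i=1}^L(1+\lambda_i/m_{(i)})^{g_i-1}.
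\]

\head{Proof of Lemma 2}

Let $k\ne l$ lie in $G_i$. By invariance, columns $k$ and $l$ of $\mathbf B$ agree
outside rows $k$ and $l$, and
$B_{kk}-B_{kl}=B_{ll}-B_{kl}=\sum_\x\nu(\x)x_k(1-x_l)=\lambda_i$. This is the
first assertion. As $\mathbf B\succeq0$, it follows that
$\mathbf B\succeq\sum_i\lambda_i\Pi_i$, where $\Pi_i$ is the orthogonal projection
onto the contrasts of $G_i$.

The matrix $\mathbf F$ with columns $\f(\x_0),\dots,\f(\x_K)$ has determinant one
and fixes every contrast, so $\mathbf F\Pi_i\mathbf F^\top=\Pi_i$. Hence
\[
\M\succeq\mathbf F\Bigl(\operatorname{diag}(m_0,\dots,m_K)
+\sum_i\lambda_i\Pi_i\Bigr)\mathbf F^\top .
\]
Taking determinants completes the proof.\eop

\head{Proof of Theorem 1}

For the moment define $\Delta(\rho)$ as an infimum. By (A), the function
$\log(c/q)$ is $\rho$-integrable and uniformly integrable with respect to the
$\rho_K$.

\medskip\noindent\textit{Step 1: upper bound.}
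Take any sequence of designs $\xi_K$ and put $r_k=Kc(\gamma_k)M_{kk}$. Hadamard's
inequality and $M_{00}\le1/q(0)$ give
\begin{equation}\label{had}
(D(\xi_K)/U)^p\le p^pK^{-K}\prod_kr_k\le e\,p\prod_kr_k .
\end{equation}
Let $P_K$ be the distribution of the profile of an item drawn from $\xi_K$. Then
$\mu_K:=\mu_{P_K}$ puts mass $r_k/K$ at $\gamma_k$ for each $k$. Jensen's
inequality, applied to features with equal effect size, gives
\begin{equation}\label{kl}
\frac1K\sum_k\log r_k\le-\KL(\rho_K\,|\,\mu_K).
\end{equation}

Let $\Omega$ be the set of all
$(T,s_1,s_2,\dots)\in[0,\infty]\times[0,\infty]^{\mathbb N}$ with
$s_1\ge s_2\ge\dots$ and $\sum_is_i\le T$. It is compact and metrizable in the
product topology. Regard $P_K$ as a distribution on $\Omega$, with $T=|\s|$. Every
subsequence has a further subsequence along which $P_K$ converges weakly to some
$\bar P$.

Let $\phi$ be continuous with compact support in $[\eta,\infty)$, where $\eta>0$.
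Consider the function $\sum_i\phi(s_i)c(s_i)/q(T)$, with value zero for
$T=\infty$. Only indices $i\le T/\eta$ contribute, and the function is bounded by
a constant times $T/q(T)$. So it is continuous on $\Omega$. Therefore $\mu_K$
converges vaguely on $(0,\infty)$ to the measure
\[
\bar\mu(A)=\E_{\bar P}\Bigl[1_{\{T<\infty\}}\sum_{i:\,s_i\in A}c(s_i)/q(T)\Bigr].
\]
Pass to the one-point compactification of $(0,\infty)$, and put the missing mass of
$\mu_K$ and of $\bar\mu$ at the added point. This does not change the divergences,
and it turns vague into weak convergence. Relative entropy is jointly lower
semicontinuous under weak convergence of probability measures (Dupuis \& Ellis,
1997, Lemma~1.4.3). Thus (\ref{had}) and (\ref{kl}) give, along the subsequence,
\begin{equation}\label{upper}
\limsup\log(D(\xi_K)/U)\le-\KL(\rho\,|\,\bar\mu).
\end{equation}
Replace $T$ by $|\s|$ where $T<\infty$, and use the zero profile where $T=\infty$.
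This turns $\bar P$ into a profile distribution $P$ with $\mu_P\ge\bar\mu$. Hence
\begin{equation}\label{upper2}
\KL(\rho\,|\,\bar\mu)\ge\KL(\rho\,|\,\mu_P)\ge\Delta(\rho).
\end{equation}

\medskip\noindent\textit{Step 2: lower bound.}
Fix any $P$, and let $h$ be the density of the absolutely continuous part of
$\mu_P$ with respect to $\rho$. Then $-\KL(\rho\,|\,\mu_P)=\int\log h\,d\rho$. Let
$h_H$ be the corresponding density when only profiles with $|\s|\le H$ are counted.
As $H\to\infty$, $h_H$ increases to $h$ almost everywhere with respect to $\rho$.

Fix $\eps\in(0,1)$, $\delta>0$ and $H>1$ such that $1/H$ and $H$ are not atoms of
$\rho$. Divide $[1/H,H)$ into finitely many intervals of length at most $\delta$
whose endpoints are not atoms. Let $J_1,\dots,J_L$ be those of positive
$\rho$-measure, with right endpoints $a_i$. The group $G_i=\{k:\gamma_k\in J_i\}$
has size $g_i$ with $g_i/K\to\rho(J_i)$.

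Define a design $\xi'$ as follows. Draw $\s$ from $P$. If $|\s|>H$, take the basic
item. Otherwise let $n_i$ be the number of parts in $J_i$, and take independent
uniformly random $n_i$-subsets of the groups $G_i$. Since $\sum_in_i\le H^2$, this
is possible for large $K$. The resulting item has load at most $|\s|+\delta H^2$,
so that $1/q(T(\x))\ge e^{-\delta H^2}/q(|\s|)$.

Apply Lemma~2 to the information matrix of $\xi=\eps\xi_0+(1-\eps)\xi'$, with
\[
\nu(\x)=(1-\eps)e^{-\delta H^2}\,
\E_P\bigl[1_{\{|\s|\le H\}}\Pr(\x\,|\,\s)/q(|\s|)\bigr].
\]
Take $m_0=\eps/(pq(0))$ and $m_{(i)}=\eps/(pq(a_i))$, and take
$m_k=\eps/(pq(\gamma_k))$ for the features outside the groups. As $K\to\infty$,
\begin{align*}
p\,c(a_i)\lambda_i\ &\to\ \frac{(1-\eps)e^{-\delta H^2}}{\rho(J_i)}\,
\E_P\Bigl[1_{\{|\s|\le H\}}\frac{n_i\,c(a_i)}{q(|\s|)}\Bigr]\\
&\ge\ \frac{(1-\eps)e^{-\delta H^2}}{\rho(J_i)}\int_{J_i}h_H\,d\rho .
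\end{align*}
Moreover $p\,c(a_i)m_{(i)}\ge\eps c/q$ on $J_i$. The derivative of $\log c$ is at
most $H$ on $[1/H,H]$, so $c(\gamma_k)\ge e^{-\delta H}c(a_i)$ for $k\in G_i$.
Hence, uniformly in $k\in G_i$,
\[
p\,c(\gamma_k)(m_{(i)}+\lambda_i)\ \ge\ \frac{e^{-2\delta H^2}}{\rho(J_i)}
\int_{J_i}\bigl(\eps c/q+(1-\eps)h_H\bigr)\,d\rho-o(1).
\]
In the lower bound for $(D(\xi)/U)^p$ given by Lemma~2, all but one of the features
of each group contribute this factor. A feature outside the groups contributes
$\eps c(\gamma_k)/q(\gamma_k)$. The remaining $L+1$ factors are bounded away from
zero. Take logarithms, divide by $p$, and use (A) together with Jensen's inequality
on each $J_i$. This gives
\[
\liminf\log(D(\xi)/U)\ge
\int\log\bigl(\eps c/q+(1-\eps)h_H1_{[1/H,H)}\bigr)\,d\rho-2\delta H^2 .
\]
Let $\delta\to0$ and then $H\to\infty$. By monotone convergence the right side
tends to a limit which is at least $\log(1-\eps)+\int\log h\,d\rho$. Letting
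$\eps\to0$ we obtain $\liminf\log(D^*/U)\ge-\KL(\rho\,|\,\mu_P)$.

As $P$ was arbitrary, Steps 1 and 2 prove the limit formula. If the $\xi_K$ in
Step~1 are optimal, (\ref{upper}) and (\ref{upper2}) show that the distribution $P$
found there attains the infimum.

\medskip\noindent\textit{Step 3: the remaining assertions.}
Lemma~1 gives $\Delta(\rho)\ge0$. For an upper bound, draw $s$ from $\rho$ and form
the profile with $j$ parts equal to $s$. Here $j=1$ if $s\ge t_0$, and otherwise
$j$ is the power of two with $t_0\le js<2t_0$. For this $P$ we have
$h=c/q\ge\kappa$ on $[t_0,\infty)$. On $(0,t_0)$ we have
\[
h(s)=e^\tau js/q(js)\ge\kappa>c(s)/q(s).
\]
Hence $e^{-\Delta(\rho)}\ge\kappa$. Since
$\log(D(\xi_0)/U)\to\int\log(c/q)\,d\rho$, it also follows that the limiting
efficiency of $\xi_0$ is less than one if $\rho((0,t_0))>0$.

Suppose instead that $\rho((0,t_0))=0$. For $s,t\ge t_0$ we have
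\[
q(s+t)-q(s)-q(t)=(e^s-1)(e^t-1)-(1+b)\ge0 .
\]
So $\sum_{i:\,s_i\ge t_0}q(s_i)\le q(|\s|)$ for every profile. For every $P$,
Jensen's inequality now yields
\[
\int\log(hq/c)\,d\rho\le\log\int_{[t_0,\infty)}(q/c)\,d\mu_P\le0 .
\]
Thus $-\Delta(\rho)=\int\log(c/q)\,d\rho$, and the efficiency of $\xi_0$ tends to
one. For the point mass at $t_0$ this value is $\log\kappa$.\eop

\head{Proof of Theorem 2}

(a) If $\mu$ has mass at most one, then $\KL(\rho\,|\,\mu)=0$ holds exactly when
$\mu=\rho$. The minimum in Theorem~1 is attained, so $\Delta(\rho)=0$ if and only
if $\mu_P=\rho$ for some $P$. By (\ref{super}), $\mu_P$ has mass one exactly when
$P$ is concentrated on full profiles. For a full profile,
$c(s_i)/q(|\s|)=s_i/|\s|$. So $\mu_P$ is then the distribution of a size-biased
part.

(b) Here $D(\xi_K)/U\to1$. By (\ref{upper}), every subsequential limit $\bar P$
satisfies $\bar\mu=\rho$. In particular $\bar\mu$ has mass one. By (\ref{super}),
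$\bar P$-almost surely $T=|\s|<\infty$ and $\s$ is full, so that
$T=\max\{\tau,s_1\}$. Therefore the open subset of $\Omega$ on which $T<\infty$ and
$|T-\max\{\tau,s_1\}|<\eps$ has $\bar P$-probability one. Its $P_K$-probability
thus tends to one, which is the first claim.

Next, $K^{-1}\sum_kr_k\le1$ by (\ref{super}), and
$\liminf K^{-1}\sum_k\log r_k\ge0$ by (\ref{had}). So the average of the
non-negative numbers $r_k-1-\log r_k$ tends to zero. This is the second claim.

(c) It suffices to find a measure on profiles of load $\tau$ under which the
counting measure of the parts integrates to $\tau v(s)s^{-1}ds$ on $(0,\tau)$. Its
size-biased part then has the measure $v(s)\,ds$, and its total mass is
$\rho((0,\tau))$. The rest of $\rho$ is supplied by profiles with a single part. A
non-increasing function on $(0,\tau)$ is almost everywhere a mixture of indicator
functions of intervals $(0,a)$ with $a\le\tau$. So it is enough to represent
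Lebesgue measure on such an interval in this way.

Let $n=\lfloor2\tau/a\rfloor\ge2$ and $a'=2\tau/n-a$. Then $0\le a'<a/n\le a/2$,
and $(a',a)$ has midpoint $\tau/n$. Repeating this with $a'$ in place of $a$
divides $(0,a)$, up to endpoints, into countably many intervals with midpoints of
the form $\tau/n$, $n\ge2$.

On an interval with midpoint $\tau/n$ there are $n$ uniformly distributed random
variables with sum $\tau$ (cf.\ Gaffke \& R\"uschendorf, 1981). Indeed, let $V$ be
uniform on $(0,1)$ and let braces denote fractional parts. The pair $(V,1-V)$ and
the triple $(V,\{V+1/2\},\{-2V\})$ have uniform components and almost surely
constant sums. Combine pairs with at most one triple and rescale. The law of these
$n$ variables, multiplied by $1/n$ times the length of the interval, represents
Lebesgue measure on the interval.\eop

\head{Proof of Theorem 3}

The basic item contributes only to $M_{00}$. Expanding the determinant in this
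contribution gives $\det\M(\xi_B)\ge(pq(0))^{-1}\det\M'$, where $\M'$ is the
submatrix belonging to the features. It is block diagonal, with one block $\M_j$
for each group. For $G_1$ we have
\[
\det(p\M_1)\prod_{k\in G_1}c(\gamma_k)
=\prod_{k\in G_1}\frac{c(\gamma_k)}{q(\gamma_k)}\ge\kappa^{n_1}.
\]

Fix $j\ge2$ and write $n=n_j$ and $m=m_j$. Let the chosen family consist of $B$
blocks $\x$, regarded as vectors of length $n$. By balance,
$\mathbf S=(n/B)\sum_\x\x\x^\top$ has diagonal entries $m$ and off-diagonal entries
$m(m-1)/(n-1)$. Hence
\[
\det\mathbf S=m^{n+1}\Bigl(\frac{n-m}{n-1}\Bigr)^{n-1},
\]
where the last factor is one if $n=1$. The number $\x^\top\mathbf S^{-1}\x$ is the
same for all blocks, and taking traces shows that it equals one.

By the Cauchy--Binet formula, $\log\det\bigl((n/B)\sum_\x e^{y_\x}\x\x^\top\bigr)$
is convex in the variables $y_\x$. Its partial derivatives at zero all equal $n/B$.
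Therefore
\[
\log\det(p\M_j)\ge\log\det\mathbf S-\frac nB\sum_\x\log q(T(\x)).
\]
Put $u_k=j\gamma_k/t_0\in[1,2)$, and let $\bar u(\x)$ be the mean of the $u_k$ over
the block $\x$. Since $m\le j$, we have $T(\x)\le t_0\bar u(\x)$. Convexity of
$\log q$ and $q(2t_0)=2q(t_0)$ give
\[
\log q(T(\x))\le\log q(t_0)+(\bar u(\x)-1)\log2 .
\]
Average over the blocks and use $2^{u-1}\le u$ on $[1,2]$. This gives
\[
\frac nB\sum_\x\log q(T(\x))\le\sum_{k\in G_j}\log\bigl(q(t_0)u_k\bigr)
=\sum_{k\in G_j}\log\bigl(jc(\gamma_k)/\kappa\bigr).
\]
Consequently
\begin{equation}\label{group}
\det(p\M_j)\prod_{k\in G_j}c(\gamma_k)\ \ge\
\kappa^n\,m\Bigl(\frac mj\Bigr)^n\Bigl(\frac{n-m}{n-1}\Bigr)^{n-1}.
\end{equation}
We have $n\ge2m-1$, and $1-y\ge4^{-y}$ on $[0,1/2]$. So the last factor is at least
$4^{-(m-1)}\ge e^{-2m}$. If $m<j$, then $n\le2m$, and
$(m/j)^n\ge\exp(-2m\log(j/m))\ge e^{-2(j-m)}$. Thus (\ref{group}) is at least
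$\kappa^ne^{-2j}$.

The indices $j\ge2$ which occur are powers of two below $2t_0/\min_k\gamma_k$.
Their sum is less than $4t_0/\min_k\gamma_k$. Multiplying over the groups, taking
the $p$th root and using Lemma~1 proves the theorem.\eop

\head{Proof of Theorem 4}

We adapt the linear grouping of Fernandez de la Vega and Lueker (1981) and the
knapsack pricing of Gilmore and Gomory (1961) and Karmarkar and Karp (1982). To
make the grouping independent of the size of the effects, we use the normalized
determinant
\[
N(\xi)=q(0)\prod_kq(\gamma_k)\,\det\M(\xi).
\]

\medskip\noindent\textit{Step 1: two monotonicity properties.}
First, $N(\xi)$ is non-increasing in each $\gamma_k$. By the Cauchy--Binet formula,
$\det\M(\xi)$ is a non-negative combination of products of $p$ factors
$1/q(T(\x))$. In each non-zero term some item contains feature $k$. For this item,
$q(\gamma_k)/q(T(\x))$ is non-increasing in $\gamma_k$, because $\log q$ is convex.
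The other factors are non-increasing as well.

Second, deleting feature $k$ from the model and from all items does not decrease
$N$. Indeed, $\det\M$ is at most $M_{kk}$ times the complementary minor. Moreover
$M_{kk}\le1/q(\gamma_k)$, and the deletion does not increase any load.

\medskip\noindent\textit{Step 2: a reduced problem.}
For $K<16$ output $\xi_0$. This suffices if $C$ is large. Otherwise sort the
features so that $\gamma_1\le\dots\le\gamma_K$, and choose a prime
$g\in[\sqrt K,2\sqrt K]$. Put $L=\lfloor K/g\rfloor-1$ and $R=K-Lg$. Then
$1\le L\le g$ and $g\le R<2g$. Let $G_i=\{(i-1)g+1,\dots,ig\}$ and
$a_i=\gamma_{ig}$ for $i\le L$. For a count vector $\mathbf n\in\{0,\dots,g\}^L$
define
\[
u_i(\mathbf n)=\frac{n_i(g-n_i)}{g(g-1)}\cdot
\frac{q(a_i)}{q(\sum_ln_la_l)}\in[0,1].
\]
Let $\mathcal U$ be the convex hull of the vectors $\mathbf u(\mathbf n)$. With
$\zeta=1/(gp)$ put
\[
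\Psi(\mathbf u)=\frac1L\sum_i\log(u_i+\zeta),\qquad
\Psi^*=\max_{\mathcal U}\Psi .
\]

We claim that every design satisfies
\begin{equation}\label{Nup}
N(\xi)\le g^L\exp\bigl(L(g-1)\Psi^*\bigr).
\end{equation}
Delete the $R$ weakest features, and cut the others into $L$ consecutive groups of
size $g$. Since $R\ge g$, the effect sizes in the $i$th of these groups are at
least $a_i$. Lower them to $a_i$. Then average the design over the permutations
within the groups. By Step~1 and concavity of $\log\det$, none of these operations
decreases $N$.

By Lemma~2, the new information matrix has eigenvalue $u_i/q(a_i)$ on the contrasts
of group $i$, for some $\mathbf u\in\mathcal U$. The orthogonal complement of all
contrasts has an orthonormal basis consisting of the intercept direction and the
normalized indicator vectors of the groups. In this basis the diagonal entries are
at most $1/q(0)$ and $g/q(a_i)$. Hadamard's inequality gives (\ref{Nup}).

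Conversely, let $\mathbf u\in\mathcal U$ be given as a convex combination of
vectors $\mathbf u(\mathbf n)$. Identify each original group $G_i$ with the
integers modulo $g$. Spread the weight of $\mathbf n$ evenly over the $g^2(g-1)$
items, counted with multiplicity, whose intersection with each $G_i$ is
\[
\{\alpha t+y+iy':0\le t<n_i\},\qquad \alpha\ne0,\quad y,y'\ \text{modulo}\ g,
\]
and which contain no other features. Affine maps modulo $g$ are doubly transitive.
The shifts $y+iy'$ are pairwise independent and uniform, because $L\le g$. So these
items have the same first and second moments as independent uniformly random
$n_i$-subsets of the groups.

Call the resulting design $\xi'$, and put $\xi=\xi_0/g+(1-1/g)\xi'$. Raise the
effect sizes in $G_i$ to $a_i$, which does not increase $N(\xi)$. The load is now
constant on the items belonging to each $\mathbf n$. Hence $\xi'$ has the same
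information matrix as its symmetrization, and Lemma~2 gives
\begin{align}
N(\xi)&\ge\zeta^{1+R+L}\prod_i\bigl(\zeta+(1-1/g)u_i\bigr)^{g-1}\nonumber\\
&\ge\zeta^{1+R+L}e^{-L}\exp\bigl(L(g-1)\Psi(\mathbf u)\bigr).\label{Nlow}
\end{align}
Suppose that $\Psi(\mathbf u)\ge\Psi^*-2/g$. Then the ratio of (\ref{Nlow}) to
(\ref{Nup}) is at least $\exp(-O(\sqrt K\log K))$, with an absolute constant. Its
$p$th root is a lower bound for the efficiency of $\xi$, as required.

\medskip\noindent\textit{Step 3: solving the reduced problem.}
We use the usual vertex direction method, starting from $\mathbf u=\mathbf 0$. At
the current point $\mathbf u$ let
\[
\ell(\mathbf v)=\frac1L\sum_i\frac{v_i+\zeta}{u_i+\zeta}.
\]
Jensen's inequality gives
$\Psi(\mathbf v)-\Psi(\mathbf u)\le\log\ell(\mathbf v)$. Find a count vector
$\mathbf n$ which maximizes $\ell(\mathbf u(\mathbf n))$ up to an additive error
$1/g$. If $\ell(\mathbf u(\mathbf n))\le1+1/g$, then
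$\Psi^*-\Psi(\mathbf u)\le2/g$, and we stop.

Otherwise move towards $\mathbf u(\mathbf n)$ with step length $\zeta^2/g$. Along
the segment the initial derivative of $\Psi$ exceeds $1/g$, and the second
derivative is at least $-\zeta^{-2}$. So $\Psi$ increases by at least
$\zeta^2/(2g^2)$. The range of $\Psi$ has length at most $\log(1+1/\zeta)$. Hence
there are polynomially many steps, and each adds polynomially many bits to the
rational numbers involved.

It remains to find $\mathbf n$. Apart from an additive constant,
$\ell(\mathbf u(\mathbf n))$ has the form
\[
\frac{\sum_i\pi_i(n_i)}{b+\prod_i(e^{a_i})^{n_i}}
\]
with non-negative rational numbers $\pi_i(n_i)$, and it is at most $1/\zeta$. So a
relative error $\zeta/g$ suffices, and the standard rounding for knapsack problems
applies.

Try each of the at most $L(g+1)$ positive values $\pi$ for the largest term of the
numerator. Exclude larger terms, and round the others down to multiples of
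$\pi\zeta/(gL)$. The rounded numerator takes polynomially many values. For each of
them, dynamic programming over $i$ finds a count vector with the smallest
denominator. For the correct $\pi$, rounding lowers the optimal numerator by at
most the fraction $\zeta/g$. So the best vector found has the required
accuracy.\eop

\head{Proof of Theorem 5}

(a) When the sets are ordered by size, the design matrix of the corner design is
triangular with unit diagonal. So its information matrix has determinant
$p^{-p}\prod_A1/q(T(A))$. For any design, $M_{AA}\le1/q(T(A))$, because the load
increases under inclusion. Hadamard's inequality proves (a).

(b) We use the theorem of Zuckerman (2007): for every $\delta>0$ it is NP-hard to
approximate the chromatic number of a graph on $n$ vertices within the factor
$n^{1-\delta}$.

Choose a constant $r\ge d$ with $r(r-1)\cdots(r-d+1)/r^d>1-\eps/2$. Given a graph
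with $m$ vertices and chromatic number $\chi$, let the $K=rm$ features be the
vertices of $r$ disjoint copies of it. Put $\gamma_A=\log z$ for the edges and
$\gamma_A=0$ otherwise. Let $\mathcal T$ be the family of $d$-sets whose elements
lie in different copies. For large $m$ we have $|\mathcal T|\ge(1-\eps/2)p$ and
$p\ge m^d$.

We first bound $D^*$ from below. Fix an optimal colouring, choose one colour class
in each copy uniformly and independently, and let $Y$ be their union. Let $\xi'$ be
the distribution of a uniformly random subset of $Y$. All its items have load zero.
Take a coefficient vector $\mathbf v$ and a $d$-set $A\subseteq Y$. On the subsets
of $Y$, the coefficient of the character $\prod_{k\in A}(2x_k-1)$ in
$\mathbf v^\top\f(\x)$ is $2^{-d}v_A$. Each $A\in\mathcal T$ is contained in $Y$
with probability $\chi^{-d}$. Parseval's identity therefore gives
\[
\M(\xi')\succeq\lambda\Pi,\qquad\lambda=(4\chi)^{-d}/q(0),
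\]
where $\Pi$ projects onto the coordinates in $\mathcal T$.

Let $\mathbf X$ be the information matrix of the corner design. Expansion in
principal minors shows that $\det(\mathbf X+\lambda\Pi)$ is at least
$\lambda^{|\mathcal T|}$ times the principal minor of $\mathbf X$ outside
$\mathcal T$. Keeping only the items $A\notin\mathcal T$ and using triangularity,
we see that this minor is at least $(p(b+z^{d^2}))^{-(p-|\mathcal T|)}$. The equal
mixture of $\xi'$ and the corner design thus shows that
\[
D^*\ge C_1\chi^{-d}p^{-\eps/2},
\]
where $C_1>0$ depends only on $d$, $b$ and $z$.

Suppose now that an algorithm lists a design $\xi$ of efficiency at least
$p^{-1+\eps}$. Then
\[
\operatorname{tr}\M(\xi)\ge pD(\xi)\ge C_1\chi^{-d}p^{\eps/2}.
\]
An item containing $e(\x)$ edges has $q(T(\x))\ge z^{e(\x)}$ and
$\f(\x)^\top\f(\x)\le(1+|\x|)^d$. If $\chi\le m^{\eps/4}$, some listed item
therefore satisfies
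\[
(1+|\x|)^d\ge C_1z^{e(\x)}m^{d\eps/4}.
\]
As $|\x|\le rm$, this item contains $O(\log m)$ edges, and
$1+|\x|\ge C_1^{1/d}m^{\eps/4}$. Remove one endpoint of each edge, and keep the
copy with the most remaining vertices. For large $m$ this gives an independent set
of size at least $m^{\eps/5}$. It is found in polynomial time by trying all listed
items.

Finally, colour a graph on $n$ vertices as follows. While at least $\sqrt n$
vertices are uncoloured, apply this procedure to the graph they induce, and give a
new colour to the independent set found (or to a single vertex if it is empty).
Give the last vertices colours of their own. If $\chi\le n^{\eps/8}$, each of these
induced graphs satisfies the hypothesis $\chi\le m^{\eps/4}$. For large $n$ we then
use at most $n^{1-\eps/10}+\sqrt n$ colours. If $\chi>n^{\eps/8}$, every proper
colouring is within the factor $n^{1-\eps/8}$ of the optimum. In both cases we have
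approximated $\chi$ within the factor $2n^{1-\eps/10}$ in polynomial time. Hence
$\mathrm{P}=\mathrm{NP}$.\eop

\section*{References}
\begin{description}
\item Coffman, E. G., \& Lueker, G. S. (1991). \textit{Probabilistic Analysis of
Packing and Partitioning Algorithms}. New York: Wiley.
\item Dupuis, P., \& Ellis, R. S. (1997). \textit{A Weak Convergence Approach to
the Theory of Large Deviations}. New York: Wiley.
\item Fernandez de la Vega, W., \& Lueker, G. S. (1981). Bin packing can be solved
within $1+\eps$ in linear time. \textit{Combinatorica, 1}, 349--355.
\item Freise, F., Gra{\ss}hoff, U., R\"ottger, F., \& Schwabe, R. (2021).
$D$-optimal designs for Poisson regression with synergetic interaction effect.
\textit{TEST, 30}, 1004--1025.
\item Gaffke, N., \& R\"uschendorf, L. (1981). On a class of extremal problems in
statistics. \textit{Mathematische Operationsforschung und Statistik, Series
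Optimization, 12}, 123--135.
\item Gilmore, P. C., \& Gomory, R. E. (1961). A linear programming approach to the
cutting-stock problem. \textit{Operations Research, 9}, 849--859.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2013). Optimal design for
count data with binary predictors in item response theory. In \textit{mODa 10 --
Advances in Model-Oriented Design and Analysis} (pp.\ 117--124). Springer.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2016). Optimal design for the
Rasch Poisson-Gamma model. In \textit{mODa 11 -- Advances in Model-Oriented Design
and Analysis} (pp.\ 133--141). Springer.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2018). D-optimal design for
the Rasch counts model with multiple binary predictors. arXiv:1810.03893.
\item Kahle, T., Oelbermann, K.-F., \& Schwabe, R. (2016). Algebraic geometry of
Poisson regression. \textit{Journal of Algebraic Statistics, 7}, 29--44.
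\item Karmarkar, N., \& Karp, R. M. (1982). An efficient approximation scheme for
the one-dimensional bin-packing problem. In \textit{23rd Annual Symposium on
Foundations of Computer Science} (pp.\ 312--320). IEEE.
\item Pillai, A., Ponte, G., Fampa, M., Lee, J., Singh, M., \& Xie, W. (2024).
Computing experiment-constrained D-optimal designs. arXiv:2411.01405.
\item Pitman, J., \& Yor, M. (1996). Random discrete distributions derived from
self-similar random sets. \textit{Electronic Journal of Probability, 1}(4), 1--28.
\item Rasch, G. (1960). \textit{Probabilistic Models for Some Intelligence and
Attainment Tests}. Copenhagen: Danish Institute for Educational Research.
\item Rhee, W. T. (1988). Optimal bin packing with items of random sizes.
\textit{Mathematics of Operations Research, 13}, 140--151.
\item Russell, K. G., Woods, D. C., Lewis, S. M., \& Eccleston, J. A. (2009).
D-optimal designs for Poisson regression models. \textit{Statistica Sinica, 19},
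721--730.
\item Schmidt, D., \& Schwabe, R. (2017). Optimal design for multiple regression
with information driven by the linear predictor. \textit{Statistica Sinica, 27},
1371--1384.
\item Yang, J., \& Mandal, A. (2015). D-optimal factorial designs under generalized
linear models. \textit{Communications in Statistics -- Simulation and Computation,
44}, 2264--2277.
\item Zuckerman, D. (2007). Linear degree extractors and the inapproximability of
Max Clique and Chromatic Number. \textit{Theory of Computing, 3}, 103--128.
\end{description}

\end{document}
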